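# Memory and Delay in Online Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to detect a change in the mean of a $p$-dimensional stream when the means before and after the change are both unknown. Existing detectors with near-optimal delay for changes of every size store a number of vectors that grows at least logarithmically with time. We give a detector that stores $O(p)$ machine words, spends $O(p)$ time on *every* observation, and matches their delay for every size and sparsity of change. We then determine the optimal delay under a memory budget. Consider a Gaussian stream of length of order $n$, with $p\le\sqrt n$ and $m\gtrsim\log n$ bits of memory. The best delay attainable uniformly over a polynomial range of change sizes $\Delta$ is, up to absolute constants,
$$
\frac1{\Delta^2}\left(\log n+\sqrt{p\log n}+\frac{p\log n}{\sqrt m}+\frac{p\log^2n}{m}\right).
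$$
In particular, $\Theta(p\log n)$ bits are necessary and sufficient for the minimax delay.

## 1 Introduction

Sequential procedures are usually compared by how many observations they need, and the cost of remembering those observations is left out. A monitor that watches many channels for a long time cannot ignore this cost. We determine how memory limits the speed at which such a monitor can notice a change.

The problem is as follows. We observe
$$
X_t=\mu+\theta\,\mathbb I\{t>\tau\}+\varepsilon_t\in\mathbb R^p,\qquad t=1,2,\ldots \tag{1}
$$
The noise vectors are i.i.d., with independent, centered, $1$-sub-Gaussian coordinates. The baseline $\mu$, the change $\theta$ and the time $\tau$ are unknown. A detector raises an alarm at a time $N$. If nothing changes, it may raise an alarm with probability at most $\delta$. Otherwise its delay $N-\tau$ should be small.

The obvious approach is to compare a recent window of data with an older one. A change of size $\Delta=\|\theta\|$ calls for a window of length proportional to $\Delta^{-2}$. Since $\Delta$ is unknown, one keeps windows of many lengths. ADWIN (Bifet and Gavaldà, 2007), FOCuS (Romano et al., 2023) and the high-dimensional detector of Moen (2025) all keep on the order of $\log t$ partial sums. Costs that do not grow with $t$ are available when the baseline and a lower bound on $\Delta$ are supplied. Chen et al. (2022) work in that setting and make such costs part of the definition of an online method.

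To our knowledge, two questions have remained open. Can a detector that knows neither $\mu$ nor $\Delta$ attain the optimal delay with a constant number of words and operations per coordinate? And how much delay is unavoidable with less memory than that? We answer both.

- We construct a detector with $O(p)$ words of memory and $O(p)$ worst-case time per observation. It soft-thresholds Haar-type contrasts at all scales, and stores each scale in $O(1)$ *bits* per coordinate on average. It adapts to the size and the sparsity of the change (Theorem 2).

- We show that, after $t$ observations, an $m$-bit memory holds no more Fisher information than $O(m/\log t)$ fully observed coordinates (Lemma 4). This gives a lower bound on the delay that applies even when $\mu$ is known (Theorem 5).

- We prove a second lower bound, which accounts for the cost of remembering an unknown baseline at many resolutions (Theorem 6).

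- We match these bounds at every memory budget above a constant number of words (Theorem 7).

Section 2 describes the detector, Section 3 the lower bounds, and Section 4 the resulting trade-off. Appendices A and B contain related work and preliminaries. The proofs are in Appendices C–E.

## 2 Detection with a Constant Number of Words per Coordinate

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. The letters $C,C_0,C_1,\ldots$ denote absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Floors act coordinatewise.

Assume $\delta\le1/8$ and $\|\mu\|_\infty\le B$ for a known $B\ge1$. At time $t$, a word has $\Theta(\log(tpB/\delta))$ bits. Arithmetic, shifts, locating the highest or lowest set bit, and drawing a random word have unit cost. So does reading one coordinate of an observation to word precision.

### 2.1 Algorithm

We split the data into an odd and an even stream. The $u$th *pair* is $(X_{2u-1},X_{2u})$, and $x_u$ denotes its element in the stream under discussion. For each $T=32,64,128,\ldots$ we run one *stage* on the pairs $T<u\le8T$. At most three stages are active at once. The detector stops at the first alarm of any stage.

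A stage uses four powers of two, each within a constant factor of its lower bound:
$$
\ell\ge\log\frac{50T^2}{\delta},\qquad \kappa\ge6\sqrt{1+\ell/p},\qquad K\ge1+2\sqrt{\ell+\log 2p},\qquad R\ge Tp .
$$
It has levels $j=1,\ldots,J$, where $J$ is the largest integer with $16^J\le T/2$. Level $j$ has block length $h_j=16^j$ and grid width $q_j=\kappa R4^j$. Its *boundaries* are the $u>2T$ with $u\equiv2^{j-1}\pmod{h_j}$. Its *blocks* are the intervals $(b,b+h_j]$ between consecutive boundaries.

Let $\psi_a(x)=\operatorname{sign}(x)\max\{|x|-a,0\}$ be soft-thresholding, applied coordinatewise. Put
$$
\lambda_a=C_1\big(2^{-a^2}\sqrt{p\ell}+\ell+a\big),\qquad a=0,1,2,\ldots
$$

**Algorithm 1 (stage $T$).** Steps 1–4 run on each stream separately, with independent randomness. Steps 2–5 are repeated for $u=2T+1,\ldots,8T$.

1. For $T<u\le2T$, raise an alarm if $\|x_u\|_\infty>B+K$. Compute $\nu=\big\lfloor T^{-1}\sum_{T<u\le2T}\lfloor Rx_u\rfloor\big\rfloor$. Draw $W_{2T}$ uniformly from $\{0,\ldots,q_J-1\}^p$.
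2. Put $y_u=\lfloor Rx_u\rfloor-\nu$. Raise an alarm if $\|y_u\|_\infty>KR$. Put $W_u=W_{u-1}+y_u$.
3. Let $j$ satisfy $u\equiv2^{j-1}\pmod{2^j}$. If $j\le J$, *visit* level $j$. If the level has a boundary before $u$, let $b$ be the latest one and compute the *count* $c=\lfloor W_u/q_j\rfloor-\lfloor W_b/q_j\rfloor$. Raise an alarm if $\|c\|^2>9p$.
4. If this visit completes a block, record $c$ as the count of that block. If at least three blocks are now complete, let $c_1,c_2,c_3$ be the last three counts in order, and form $H=c_3-c_1$.
5. When the two streams form $H$ and $H'$, raise an alarm if $\langle\psi_a(H),\psi_a(H')\rangle>\lambda_a$ for some integer $a\ge0$.

### 2.2 Analysis

The algorithm appears to need an old value $W_b$ for every level. We first show that it does not.

**Lemma 1.** *The detector can be implemented with $O(p)$ words of memory and $O(p)$ operations per observation. Both bounds hold on every input sequence.*

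All levels read their counts from one exact running sum, so rounding errors do not accumulate from level to level. Before a change, a count has entries of constant average size. A count that is too large to store is itself evidence of a change, and Step 3 treats it as such.

Define
$$
r(s,p,L)=s\log\left(1+\frac{\sqrt{pL}}s\right)+L\ \le\ \sqrt{pL}+L .
$$

**Theorem 2.** *If there is no change, then $\mathbb P(N<\infty)\le\delta$. Suppose that $\theta\ne0$ has $s$ nonzero coordinates, and let*
$$
D=C\left(1+\frac{r(s,p,\log(\tau/\delta))}{\|\theta\|^2}\right).
$$
*If $D\le\tau$, then $\mathbb P(\tau<N\le\tau+D)\ge1-2\delta$.*

The rounding error in $H$ is at least as large as the noise. Its squared norm can be of order $p$, whereas we must detect signals of squared norm $\sqrt{p\ell}$ or less. The random starting point $W_{2T}$ makes this possible. It makes every unchanged coordinate of $H$ exactly symmetric, whatever the noise distribution, so these coordinates contribute mean zero to the inner product in Step 5.

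## 3 Effect of Limited Memory on the Detection Delay

From here on the noise is $\mathcal N(0,I_p)$, and we fix a time scale $n$. The lower bounds give the detector free computation, a free clock and a free random tape.

**Definition 3.** An *$m$-bit detector* has a fixed initial state and states $M_t=F_t(M_{t-1},X_t,\omega)$, for $t\le3n$, in a set of at most $2^m$ elements. The maps $F_t$ are measurable, and the tape $\omega$ is independent of the data. One state is absorbing. The alarm time $N$ is the first time it is reached, and $N=\infty$ if it is not reached.

The detector is *$\delta$-valid* if, when there is no change, $\mathbb P(N\le3n)\le\delta$ for every $\mu\in[0,1]^p$. It has *delay $D$ at size $\Delta$*, for an integer $D$, if
$$
\mathbb P(\tau<N\le\tau+D)\ge\tfrac12\quad\text{whenever }\mu\in[0,1]^p,\ \|\theta\|\ge\Delta,\ n\le\tau\le2n .
$$

The first obstacle is the cost of accumulating weak evidence.

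**Lemma 4.** *Let $X_1,\ldots,X_t$ be i.i.d. $\mathcal N(\theta,I_p)$, with $t\ge1$. Let $M_u=F_u(M_{u-1},X_u)$ take at most $2^m$ values, with $M_0$ fixed. Let $\mathcal J_t(\theta)$ be the trace of the Fisher information of $M_t$ about $\theta$. Then, for every $\theta$,*
$$
\mathcal J_t(\theta)\le t\,\min\left\{p,\ \frac{9m}{\log_2(t+1)}\right\}.
$$

To reach the final state, information about an observation must survive at ages $1,2,4,\ldots$. At any moment, all these age groups compete for the same $m$ bits.

**Theorem 5.** *Let a $\delta$-valid $m$-bit detector have delay $D\le n$ at size $\Delta$. If $\Lambda=\log(n/(\delta D))\ge6$, then*
$$
D\Delta^2\gtrsim\Lambda+\sqrt{p\Lambda}
\qquad\text{and}\qquad
D\Delta^2\gtrsim p\,\min\left\{\sqrt{\frac{\Lambda\log(D+1)}m},\ \frac{\Lambda}{\Delta^2}\right\}.
$$
*This holds even if the detector is only required to work for $\mu=0$.*

The second obstacle is the cost of remembering the baseline. Each size of change requires knowledge of $\mu$ at its own resolution, and these costs add up.

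**Theorem 6.** *Put $\Delta_j=2^{-j}\sqrt{p/128}$ for $j\ge0$. Let $\bar D\le n$ be a positive integer with $\Lambda=\log(n/(\delta\bar D))\ge6$. Suppose that a $\delta$-valid $m$-bit detector has delay $D_j\le\bar D$ at size $\Delta_j$ for every $j$ in a set $\mathcal S$. Then*
$$
\sum_{j\in\mathcal S}\frac{p\Lambda}{D_j\Delta_j^2}\le512\,m .
$$

## 4 Optimal Delay for Every Memory Budget

Let $A^*(n,p,\delta,m)$ be the infimum of all $A$ for which a single $\delta$-valid $m$-bit detector has delay $\lfloor A/\Delta^2\rfloor$ at every size $\Delta\in[n^{-1/8},1]$.

**Theorem 7.** *Let $n$ exceed an absolute constant, $1\le p\le\sqrt n$ and $1/n\le\delta\le1/8$. For all $m\ge C\log n$,*
$$
A^*(n,p,\delta,m)\asymp\log n+\sqrt{p\log n}+\frac{p\log n}{\sqrt m}+\frac{p\log^2n}{m}. \tag{2}
$$
*The lower bound holds for all $m\ge1$.*

The upper bound hashes the coordinates into about $m/\log n$ buckets and applies Algorithm 1 to the bucket sums.

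Suppose that $p\ge\log n$. Then the optimal delay falls like $1/m$ until $m\asymp\log^2n$, and like $1/\sqrt m$ until $m\asymp p\log n$. Further memory improves it by at most a constant factor.

**Corollary 8.** *Under the conditions on $n,p,\delta$ in Theorem 7, $\Theta(p\log n)$ bits are necessary and sufficient to come within a fixed, sufficiently large constant factor of the best delay attainable with unlimited memory.*

**Comparison with prior work.** The closest result is that of Moen (2025). For Gaussian noise, his detector has a delay of the order in Theorem 2, which he shows to be near-optimal. It stores $O(p\log t)$ real numbers, and its update time also carries a factor $\log t$. Lemma 1 removes both factors and accounts for finite precision. Theorem 2 also needs only an upper bound on the sub-Gaussian parameter of the noise. We know of no earlier lower bound that ties the delay in this problem to the number of stored bits.

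## 5 Conclusion, Limitations and Future Work

An optimal changepoint detector needs only as much memory, up to a constant factor, as one running sum of the observations. Below that budget, (2) gives the order of the optimal delay.

The trade-off concerns the worst direction of change. For sparse changes, a detector with little memory can search for the affected coordinates, and we have not determined the optimal delay in that case. Our analysis assumes independent coordinates. The constants are large and have not been optimized, so a practical version of Algorithm 1 would need calibrated thresholds.

## A Related Work

**Online changepoint detection.** The CUSUM rule of Page (1954) keeps one number but needs both distributions. Lorden and Pollak (2008) keep a simple recursion while estimating the post-change parameter. Geometric families of windows go back at least to Lai (1995). Ward et al. (2024) reduce the average work of FOCuS while retaining its list of candidate changepoints.

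ADWIN builds on the histograms of Datar et al. (2002), who show that approximate counting over a sliding window of length $n$ needs order $\log^2n$ bits. A detector escapes that bound because it may stop once the data become expensive to store.

**Testing for sparse changes.** Thresholded quadratic statistics and rates of the form $r(s,p,L)$ come from Collier et al. (2017) and Liu et al. (2021). Li et al. (2023) use differencing and sample splitting for non-Gaussian noise. Soft-thresholding is classical in wavelet denoising (Donoho, 1995). Dithering and decoding from residues are standard in quantization. We combine these tools so that the test remains valid for counts of constant precision.

**Inference with limited memory.** The subject goes back to Hellman and Cover (1970). Braverman et al. (2020) show that computing the majority of $n$ random bits takes $\Omega(\log n)$ bits, and they prove versions for many coins. The idea in Lemma 4 of charging the current state for information about inputs of every age is theirs. Our lemma turns it into a Fisher information bound that is linear in $m$, and so remains useful when only a small fraction of the information is retained.

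For a single quantized sample, such a bound is due to Barnes et al. (2020). The step-by-step divergence bound behind Theorem 5 follows the approach of Diakonikolas et al. (2019). Bounding mutual information by Fisher information through a log-Sobolev inequality appears in Aras et al. (2019).

## B Preliminaries

We write $\mathrm{KL}$ for relative entropy, $\mathsf H$ for Shannon entropy, $I$ for mutual information and $\mathsf W_2$ for the quadratic Wasserstein distance.

**(F1)** If $\eta$ is centered and sub-Gaussian with variance proxy $\sigma^2$, then $\mathbb Ee^{v\eta^2}\le(1-2v\sigma^2)^{-1/2}$ for $0\le v<1/(2\sigma^2)$. Hence a vector of $p$ independent such variables has squared norm at most $4\sigma^2(p+x)$ with probability at least $1-e^{-x}$.

**(F2)** (Gross, 1975.) Under $\mathcal N(0,\sigma^2I_p)$, every smooth, bounded, positive $g$ satisfies
$$
\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg\le\frac{\sigma^2}2\,\mathbb E\frac{\|\nabla g\|^2}{g}.
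$$

**(F3)** (Talagrand, 1996.) For $\Gamma=\mathcal N(0,\sigma^2I_p)$ and any law $P$, we have $\mathsf W_2^2(P,\Gamma)\le2\sigma^2\mathrm{KL}(P\|\Gamma)$. In particular, the mean of $P$ has squared norm at most $2\sigma^2\mathrm{KL}(P\|\Gamma)$.

The standard normal distribution function is a $(2\pi)^{-1/2}$-Lipschitz bijection onto $(0,1)$. So the uniform law $U$ on a cube of side $a$ satisfies $\mathsf W_2^2(P,U)\le a^2\,\mathrm{KL}(P\|U)/\pi$.

**(F4)** If $P(E)\ge1/4$ and $P_0(E)\le e^{-\Lambda}$ with $\Lambda\ge6$, then data processing gives $\mathrm{KL}(P\|P_0)\ge\Lambda/4-\log2\ge\Lambda/8$.

**(F5)** If $\mathbb P(|V_i|<x)\le1/4$ for each $i\le p$, then $\mathbb P(\|V\|^2\ge px^2/2)\ge1/2$. This is Markov's inequality for the number of $i$ with $|V_i|<x$.

## C Proofs for Section 2

### C.1 Proof of Lemma 1

It suffices to treat one stage. Its parameters and thresholds matter only up to constant factors and can be obtained from bit lengths. The checks in Steps 1 and 2 ensure that the training sum, $\nu$ and $W_u$ take $O(1)$ words per coordinate.

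Visits to level $j$ are $2^j$ pairs apart. Between two visits, each coordinate of $W/q_j$ moves by at most $2^jKR/q_j\le K2^{-j}$. Its floor therefore moves by at most $\lceil K2^{-j}\rceil$.

At each visit we store $\lfloor W_u/q_j\rfloor$ modulo $2K+1$ if $2^j<K$, and modulo $3$ otherwise. At the next visit, this residue and the current $W$ determine the increment of $\lfloor W/q_j\rfloor$ exactly. We add the increment to the running count, which is reset to zero at each boundary.

Besides the residue, a level stores its running count and its last two completed counts. A stored count satisfies $\|c\|^2\le9p$, so $\|c\|_1\le3p$. Writing each entry as a sign, a unary magnitude and a separator takes at most $5p$ bits in total. Each level thus has a fixed allocation, and all levels together take
$$
O\big(p(J+\log^2K)\big)=O\big(p\log(Tp/\delta)\big)
$$
bits. This is $O(p)$ words.

Each pair visits at most one level, and decoding and encoding that level take $O(p)$ operations. In Step 5, coordinate $i$ contributes only for $a<|H_i|$. Since $\|H\|\le6\sqrt p$, all the inner products can be computed with $O(\sqrt p)$ accumulators and $O(p+\|H\|_1)=O(p)$ operations. ∎

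### C.2 Distribution of the counts

We regard $c$ and $H$ as defined by their formulas even after an alarm. Fix a stage whose training data precede any change. Fix a level, and write $h=h_j$ and $q=q_j=\kappa R\sqrt h$. Put $\zeta=\sqrt h\,\theta/\kappa$, with $\zeta=0$ when there is no change.

**Lemma 9.** *Let $c$ be any count when there is no change, or the count of a complete block after the change. Then $\|c-\zeta\|\le3\sqrt p$ with probability at least $1-e^{-\ell}$.*

*Proof.* Let $\bar x$ be the training average. Each coordinate of $y_u$ is within $2$ of that of $R(x_u-\bar x)$. Each coordinate of $c$ is within $1$ of that of $(W_u-W_b)/q$. Since $2h/q\le1$, we have
$$
c=\zeta+\eta+e,\qquad \|e\|_\infty\le2 .
$$
Here $\eta$ has independent centered sub-Gaussian coordinates with variance proxy at most $(h+h^2/T)/(\kappa^2h)\le2/\kappa^2$. By (F1), $\|\eta\|^2\le8(p+\ell)/\kappa^2\le p$ with probability at least $1-e^{-\ell}$. ∎

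**Lemma 10.** *Suppose that there is no change, or that the first of the three blocks defining $H,H'$ precedes the change and the third follows it. Then the $2p$ coordinates of $(H,H')$ are independent, and:*

1. *$\mathbb E\exp(2(H_i-\zeta_i)^2)\le C_0$, and likewise for $H'$.*
2. *$\mathbb EH=\mathbb EH'$ and $\|\mathbb EH-\zeta\|\le1$.*
3. *If $\zeta$ vanishes on a set $S_0$ of coordinates and $C_1$ is large enough, then for every integer $a\ge0$,*
$$
\mathbb P\Big(\Big|\sum_{i\in S_0}\psi_a(H_i)\psi_a(H_i')\Big|>\lambda_a\Big)\le2e^{-\ell-a}.
$$

*Proof.* Different coordinates and different streams use independent data and randomness.

(1) The term $\nu$ cancels between the sums over the two blocks. So $H_i=\zeta_i+\eta_i+e_i$, where $|e_i|\le2+h/q\le3$ and $\eta_i$ has variance proxy $2/\kappa^2\le1/18$. Use $2(\eta_i+e_i)^2\le4\eta_i^2+36$ and (F1).

(2) Since $q$ divides $q_J$, each coordinate of $W_b$ is uniform modulo $q$ conditionally on all the data. If $V$ is uniform modulo $q$ and $z$ is an integer, then
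$$
\mathbb E\big[\lfloor(V+z)/q\rfloor-\lfloor V/q\rfloor\big]=z/q .
$$
Thus $\mathbb EH_i$ equals $h/q$ times the difference between the values of $\mathbb E\lfloor Rx_{u,i}\rfloor$ in the third and first blocks. It is the same for both streams, and it is within $h/q\le1/p$ of $\zeta_i$.

(3) We first show that $H_i$ is symmetric when $\zeta_i=0$. Condition on $\nu$, and let $V_0,\ldots,V_3$ be coordinate $i$ of $W$ at the four boundaries. The three increments are i.i.d. The residue of $V_0$ modulo $q$ is uniform and independent of them. The counts depend only on this residue and the increments.

The sequence $V_k^*=-1-V_{3-k}$ has the same increments in reverse order. Its initial residue is also uniform and independent of the increments. Its counts therefore have the same joint law as the original counts. The identity $\lfloor(-1-v)/q\rfloor=-1-\lfloor v/q\rfloor$ for integers $v$ shows that they are the original counts in reverse order. So $H_i$ and $-H_i$ have the same law.

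It follows that $Z_i=\psi_a(H_i)\psi_a(H_i')$ has mean zero. Moreover $2|Z_i|\le H_i^2+H_i'^2$, and $Z_i\ne0$ forces $H_i^2+H_i'^2>2a^2$. For $|v|\le1$, part (1) gives
$$
\mathbb Ee^{vZ_i}\le1+\tfrac{v^2}2\mathbb E\big[Z_i^2e^{|Z_i|}\big]\le1+v^2\,\mathbb E\big[e^{2|Z_i|}\,\mathbb I\{Z_i\ne0\}\big]\le\exp\big(v^2C_0^2e^{-2a^2}\big).
$$
By Chernoff's bound, $|\sum_{i\in S_0}Z_i|\le2C_0e^{-a^2}\sqrt{px}+x$ with probability at least $1-2e^{-x}$. For $x=\ell+a$, this bound is at most $\lambda_a$. ∎

### C.3 Proof of Theorem 2

**False alarms.** Suppose that there is no change, and consider stage $T$.

- Steps 1 and 2 make $14T$ checks. By the choice of $K$, each raises an alarm with probability at most $e^{-\ell}$.
- Step 3 makes at most $12T$ checks. By Lemma 9, the same bound holds for each.
- Step 5 runs at most $6T$ times. By Lemma 10(3), summed over $a$, each run raises an alarm with probability at most $4e^{-\ell}$.

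The total is at most $50Te^{-\ell}\le\delta/T$. Summing over stages gives at most $\delta$. This also bounds $\mathbb P(N\le\tau)$ when there is a change.

**Choice of stage and level.** Put $\Delta=\|\theta\|$ and $r=r(s,p,\log(\tau/\delta))$. Let $j\ge1$ be minimal with $h_j\Delta^2\ge C_2r$, where $C_2\ge1$ is a large constant, and take $C=384C_2$. Then $h_j\le D/24\le\tau/24$.

Let $\tau'=\lfloor\tau/2\rfloor$, and choose the power of two $T$ with $3T\le\tau'<6T$. Since $\tau<12T$, we have $h_j<T/2$. So stage $T$ exists and contains level $j$. Also $\ell\lesssim\log(\tau/\delta)$, and hence $r(s,p,\ell)\lesssim r$.

Take the level-$j$ block containing pair $\tau'+1$, together with its two neighbors. All three lie in $(2T,8T]$. The first precedes the change and the third follows it. The third is complete by observation $\tau+4h_j\le\tau+D$.

It remains to show that Step 3 or Step 5 fires at that time, except with probability $4e^{-\ell}\le\delta$. There are three cases.

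**Case 1: $p\le\ell$.** Here $\kappa^2\lesssim\ell/p$, so $\|\zeta\|^2=h_j\Delta^2/\kappa^2>36p$ for large $C_2$. By Lemma 9, with probability at least $1-e^{-\ell}$ the count of the third block has norm above $3\sqrt p$. Step 3 then fires.

In the remaining cases $p>\ell$. Then $\kappa\lesssim1$ and $\|\zeta\|^2\gtrsim C_2\,r(s,p,\ell)$.

**Case 2: $p>\ell$ and $s\le\sqrt{p\ell}$.** Let $S$ be the support of $\theta$, and let
$$
a=\Big\lceil\sqrt{\log_2(1+\sqrt{p\ell}/s)}\,\Big\rceil .
$$
Then $sa^2+\ell\lesssim r(s,p,\ell)$ and $\lambda_a\le C_1(s+\ell+a)\lesssim r(s,p,\ell)$.

By Lemma 10(1) and Markov's inequality, $\|(H-\zeta)_S\|^2\le(s\log C_0+\ell)/2$ with probability at least $1-e^{-\ell}$. Soft-thresholding moves each coordinate by at most $a$. So, for large $C_2$,
$$
\|(\psi_a(H)-\zeta)_S\|\le a\sqrt s+\|(H-\zeta)_S\|\le\|\zeta\|/4 .
$$
The same holds for $H'$. On these events, the coordinates in $S$ contribute at least $(1-\frac12-\frac1{16})\|\zeta\|^2>2\lambda_a$ to the inner product. By Lemma 10(3), the others contribute at least $-\lambda_a$, except with probability $2e^{-\ell}$. Step 5 then fires.

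**Case 3: $p>\ell$ and $s>\sqrt{p\ell}$.** Here $r(s,p,\ell)\gtrsim\sqrt{p\ell}+\ell$, and we use $a=0$. Write $H=z+\xi$ and $H'=z+\xi'$ with $z=\mathbb EH$. By Lemma 10, $\|z\|\ge\|\zeta\|-1$, and the coordinates of $\xi,\xi'$ are independent, centered and $O(1)$-sub-Gaussian.

Apply the sub-Gaussian tail bound to $\langle z,\xi+\xi'\rangle$ and Bernstein's inequality to $\langle\xi,\xi'\rangle$. With probability at least $1-2e^{-\ell}$,
$$
\langle H,H'\rangle\ge\|z\|^2-C_3\|z\|\sqrt\ell-C_3\big(\sqrt{p\ell}+\ell\big).
$$
For large $C_2$ this exceeds $\lambda_0$, and Step 5 fires. ∎

## D Proofs for Section 3

### D.1 Proof of Lemma 4

Put $G_u=X_u-\theta$ and $S=\sum_{u\le t}G_u$. The score of $M_t$ is $Z=\mathbb E[S\mid M_t]$. Hence
$$
\mathcal J_t=\mathbb E\|Z\|^2=\mathbb E\langle Z,S\rangle\le tp .
$$

Let $\mathcal F_a=\sigma(G_u:1\le u\le\min\{a,t\})$, which is trivial for $a\le0$. Set $M_e=M_t$ for $e>t$. For a power of two $h\le t$ and an integer $1\le e\le3t$, define
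$$
S_{e,h}=\sum_{u\in(e-2h,\,e-h]\cap[1,t]}G_u,\qquad V_{e,h}=\mathbb E[S_{e,h}\mid\mathcal F_{e-2h},M_e],
$$
$$
\iota_{e,h}=\mathsf H(M_e\mid\mathcal F_{e-2h})-\mathsf H(M_e\mid\mathcal F_{e-h}).
$$
For fixed $e$, the last quantities telescope over $h$:
$$
\sum_h\iota_{e,h}\le m\log2. \tag{3}
$$

The vector $S_{e,h}$ is independent of $\mathcal F_{e-2h}$ and has law $\mathcal N(0,h'I_p)$ for some $h'\le h$. Applying (F3) to its conditional law gives
$$
\mathbb E\|V_{e,h}\|^2\le2h\,I(S_{e,h};M_e\mid\mathcal F_{e-2h})\le2h\,\iota_{e,h}. \tag{4}
$$

Fix $h$, and let $\mathcal E$ be a residue class modulo $h$ within $[1,3t]$. Then $S=\sum_{e\in\mathcal E}S_{e,h}$. The vector $Z$ is a function of $M_e$ and $(G_u)_{u>e}$, and the latter are independent of $\mathcal F_e$. So $\mathbb E\langle Z,S_{e,h}\rangle=\mathbb E\langle Z,V_{e,h}\rangle$. Summing over $e\in\mathcal E$ and using Cauchy–Schwarz gives
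$$
\mathcal J_t\le\mathbb E\Big\|\sum_{e\in\mathcal E}V_{e,h}\Big\|^2 .
$$

Each $V_{e,h}$ is $\mathcal F_e$-measurable and has mean zero given $\mathcal F_{e-2h}$. Terms whose indices differ by at least $2h$ are therefore orthogonal. Split $\mathcal E$ into its two classes modulo $2h$ and use (4):
$$
\mathcal J_t\le2\sum_{e\in\mathcal E}\mathbb E\|V_{e,h}\|^2\le4h\sum_{e\in\mathcal E}\iota_{e,h}.
$$

Averaging over the $h$ choices of $\mathcal E$ yields $\mathcal J_t\le4\sum_{e=1}^{3t}\iota_{e,h}$. There are at least $\log_2(t+1)$ values of $h$. Summing over them and using (3),
$$
\mathcal J_t\log_2(t+1)\le12\,tm\log2\le9\,tm. \qquad∎
$$

### D.2 Choosing the change time

Fix a prior for $\mu$ on $[0,1]^p$ and a positive integer $D\le n$. The intervals $(\tau,\tau+D]$ with $\tau\in\{n,n+D,\ldots\}\cap[n,2n]$ are disjoint and lie in $[1,3n]$. There are more than $n/D$ of them. For a $\delta$-valid detector, one of them must satisfy
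$$
\mathbb P_{\text{no change}}(\tau<N\le\tau+D)\le\delta D/n . \tag{5}
$$

### D.3 Proof of Theorem 5

Take $\mu=0$ and choose $\tau$ by (5). A fixed change of norm $\Delta$ gives the data up to time $\tau+D$ a relative entropy of $D\Delta^2/2$ from the no-change law. By (F4), $D\Delta^2\gtrsim\Lambda$.

Now draw $\theta\sim\mathcal N(0,\gamma^2I_p)$ with $\gamma^2=32\Delta^2/p$. By (F5) with $x=\gamma/4$, we have $\|\theta\|\ge\Delta$ with probability at least $1/2$. So the event $\{\tau<N\le\tau+D\}$ has probability at least $1/4$.

This event is determined by $(\omega,M_\tau,M_{\tau+D})$. By (F4), the law of this triple has relative entropy at least $\Lambda/8$ from its no-change law.

The pair $(\omega,M_\tau)$ has the same law in both cases and is independent of $\theta$. Condition on it, and count time from $\tau$. The detector now has the form in Lemma 4. Let $k_t$ be the relative entropy of the law of $M_t$ from its no-change law, so that $k_0=0$. Without a change, $X_{t+1}$ is independent of $M_t$. Data processing and the chain rule therefore give
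$$
k_{t+1}\le k_t+I(M_t;X_{t+1})+\mathrm{KL}\big(\mathcal N(0,(1+\gamma^2)I_p)\,\|\,\mathcal N(0,I_p)\big), \tag{6}
$$
where the mutual information is computed under the random change. The last term equals $\frac p2(\gamma^2-\log(1+\gamma^2))\le p\gamma^4/4$.

To bound the mutual information, let $f_x(\theta)=\mathbb P(M_t=x\mid\theta)$. Each $f_x$ is smooth, and it is either positive everywhere or identically zero. We discard states of the second kind, so that $\mathcal J_t=\sum_x\|\nabla f_x\|^2/f_x$.

Put $\beta=\gamma^2/(1+\gamma^2)$. Given $X_{t+1}=y$, the law of $\theta$ is $\mathcal N(\beta y,\beta I_p)$. Hence, with $G$ standard normal,
$$
g_x(y):=\mathbb P(M_t=x\mid X_{t+1}=y)=\mathbb E f_x\big(\beta y+\sqrt\beta\,G\big).
$$
Differentiating and using Cauchy–Schwarz,
$$
\frac{\|\nabla g_x(y)\|^2}{g_x(y)}\le\beta^2\,\mathbb E\left[\frac{\|\nabla f_x(\theta)\|^2}{f_x(\theta)}\,\Big|\,X_{t+1}=y\right].
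$$
Apply (F2) to each $g_x$ under the law of $X_{t+1}$, and sum over $x$. This gives
$$
I(M_t;X_{t+1})\le\frac{(1+\gamma^2)\beta^2}{2}\,\mathbb E\mathcal J_t(\theta)\le\frac{\gamma^4}2\,\mathbb E\mathcal J_t(\theta).
$$

Sum (6) over $t<D$, insert each of the two bounds of Lemma 4, and average over $(\omega,M_\tau)$. Since $t/\log(t+1)$ is increasing, we obtain
$$
\frac\Lambda8\le\frac{\gamma^4pD^2}4
\qquad\text{and}\qquad
\frac\Lambda8\le\frac{9\gamma^4mD^2}{2\log_2(D+1)}+\frac{\gamma^4pD}4 .
$$
The first inequality gives $D\Delta^2\gtrsim\sqrt{p\Lambda}$. In the second, one of the two terms on the right is at least $\Lambda/16$. Substituting $\gamma^2=32\Delta^2/p$ gives the two terms of the minimum in the theorem. ∎

### D.4 Proof of Theorem 6

Draw $\mu$ uniformly from $[0,1]^p$, and choose $\tau$ by (5) with $D=\bar D$. Put $Z=(\omega,M_\tau)$. Since $\omega$ is independent of $\mu$, we have $I(Z;\mu)\le m\log2$.

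Let $Q_j$ be the dyadic cube of side $2^{-j}$ that contains $\mu$. Let $\mu_j$ be a fresh uniform point of $Q_j$. Put $I_j=I(Z;Q_{j+1}\mid Q_j)$. By the chain rule,
$$
\sum_{j\ge0}I_j\le m\log2 .
$$

**The memory cannot separate $\mu$ from $\mu_j$ at many scales.** For random vectors $V,V'$, define
$$
d(V,V')^2=\mathbb E\,\mathsf W_2^2\big(\mathrm{Law}(V\mid Z),\mathrm{Law}(V'\mid Z)\big).
$$
By Minkowski's inequality, $d$ satisfies the triangle inequality. Put $\rho_j=d(\mu_j,\mu)$, and note that $\rho_j\le2^{-j}\sqrt p\to0$.

Given $(Z,Q_j)$, the point $\mu_j$ is uniform on $Q_j$. The law of $\mu_{j+1}$ is then a mixture of the uniform laws on the children of $Q_j$, weighted by the conditional law of $Q_{j+1}$. Its relative entropy from the uniform law on $Q_j$ has expectation $I_j$. By (F3) and the convexity of $\mathsf W_2^2$,
$$
d(\mu_j,\mu_{j+1})^2\le4^{-j}I_j/\pi .
$$
The triangle inequality gives $2^j\rho_j\le\sum_{i\ge0}2^{-i}\sqrt{I_{j+i}/\pi}$. By Young's convolution inequality,
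$$
\sum_{j\ge0}4^j\rho_j^2\le\frac4\pi\sum_{j\ge0}I_j\le m. \tag{7}
$$

**A fast detector must separate them.** Fix $j\in\mathcal S$. Let $\phi(z,y)$ be the probability of an alarm during $(\tau,\tau+D_j]$ when $Z=z$ and the later observations have mean $y$. It is zero if the alarm has already been raised. By (5), $\mathbb E\phi(Z,\mu)\le e^{-\Lambda}$.

Each coordinate of $2^j(\mu_j-\mu)$ is a difference of two independent uniform variables on $[0,1]$. By (F5) with $x=1/8$, we have $\|\mu_j-\mu\|\ge\Delta_j$ with probability at least $1/2$. Given $\mu$, the point $\mu_j$ is independent of $Z$. The delay guarantee, applied with $\theta=\mu_j-\mu$, therefore gives $\mathbb E\phi(Z,\mu_j)\ge1/4$.

Using optimal couplings conditionally on $Z$, construct $(Z,\mu,\tilde\mu)$ such that $(Z,\tilde\mu)$ has the law of $(Z,\mu_j)$ and $\mathbb E\|\tilde\mu-\mu\|^2=\rho_j^2$. Append $D_j$ observations to this triple, with mean $\tilde\mu$ under a law $P$ and with mean $\mu$ under a law $P_0$. Then
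$$
\mathrm{KL}(P\|P_0)=D_j\rho_j^2/2 .
$$
The alarm event has probability at least $1/4$ under $P$ and at most $e^{-\Lambda}$ under $P_0$. By (F4),
$$
4^j\rho_j^2\ge\frac{4^j\Lambda}{4D_j}=\frac{p\Lambda}{512\,D_j\Delta_j^2}.
$$
Summing over $j\in\mathcal S$ and applying (7) completes the proof. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 7

**Lower bound.** Let a detector attain the value $A$. For large $n$, the right side of (2) is at most $n^{5/8}$, so we may assume $A\le n^{5/8}$. All the delays are then at most $\bar D=\lfloor n^{7/8}\rfloor$. Hence $\Lambda\ge\frac18\log n\ge6$ in both Theorem 5 and Theorem 6.

Apply Theorem 5 with $\Delta=n^{-1/8}$ and $D=\lfloor A/\Delta^2\rfloor$. Its first inequality gives $A\gtrsim\log n+\sqrt{p\log n}$, and also $D\ge n^{1/4}$ for large $n$. Its second inequality then gives $A\gtrsim p\log n/\sqrt m$.

Let $\mathcal S=\{j\ge0:n^{-1/8}\le\Delta_j\le1\}$. Since $\Delta_0\ge1/12$, we have $|\mathcal S|\gtrsim\log n$. Theorem 6 gives $|\mathcal S|\,p\Lambda/A\le512m$, so $A\gtrsim p\log^2n/m$.

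**Upper bound.** By Lemma 1, the detector of Section 2, run in dimension $k\le p$ with $B=p$, uses at most $C_4k\log n$ bits up to time $3n$. Suppose that $m\ge32C_4\log n$, and put
$$
k=\min\big\{p,\ \lfloor m/(C_4\log n)\rfloor\big\}.
$$
If $k=p$, run that detector directly. Otherwise $32\le k<p$, and we first apply a standard sketch (Alon et al., 1999; Charikar et al., 2002).

Choose a prime $P\in[p,2p]$. Draw $\alpha$ uniformly from the nonzero residues modulo $P$, and $\beta$ uniformly from all residues. Send coordinate $i$ to bucket $b(i)=((\alpha i+\beta)\bmod P)\bmod k$. Two coordinates collide with probability at most $1/k$, and each bucket receives at most $3p/k$ coordinates. Independently draw four-wise independent signs $\sigma_i$, and define
$$
(\Pi x)_b=\sqrt{\frac k{3p}}\sum_{i:\,b(i)=b}\sigma_ix_i .
$$
The seeds take $O(\log p)$ bits, which we absorb into $C_4$.

Conditionally on $\Pi$, the stream $\Pi X_t$ follows model (1) in dimension $k$, and $\|\Pi\mu\|_\infty\le p$. Running the detector on this stream is therefore $\delta$-valid.

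Expanding the square shows that $(3p/k)\|\Pi\theta\|^2$ has mean $\|\theta\|^2$ and variance at most $2\|\theta\|^4/k$. By Chebyshev's inequality,
$$
\|\Pi\theta\|^2\ge\frac{k\|\theta\|^2}{6p}
$$
with probability at least $1-8/k\ge3/4$.

In both cases, for $\|\theta\|\ge\Delta$ and $\Delta\in[n^{-1/8},1]$, the delay in Theorem 2 is then
$$
O\left(\frac{p}{k\Delta^2}\big(\sqrt{k\log n}+\log n\big)\right).
$$
This is $O(n^{3/4}\log n)$, so the condition $D\le\tau$ holds for large $n$. The success probability is at least $\frac34(1-2\delta)>\frac12$. Substituting $k\asymp\min\{p,m/\log n\}$ gives (2). ∎

### E.2 Proof of Corollary 8

The first inequality of Theorem 5 does not depend on $m$. It also holds with unlimited memory, because the $D$ post-change observations in Appendix D.3 have relative entropy
$$
\tfrac p2\big(D\gamma^2-\log(1+D\gamma^2)\big)\le\gamma^4pD^2/4
$$
from their no-change law. Together with Theorem 2, this shows that the optimal value with unlimited memory is of order $\log n+\sqrt{p\log n}$. By Lemma 1, $O(p\log n)$ bits attain it.

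Conversely, suppose that $A^*\le C'(\log n+\sqrt{p\log n})$. If $p\ge\log n$, the third term of (2) forces $m\gtrsim p\log n/C'^2$. If $p<\log n$, the fourth term forces $m\gtrsim p\log n/C'$. ∎
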